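\documentclass{article}
\usepackage{bm}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vv}{{\bm v}}
\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\Y}{{\bm Y}}

\title{The Complexity of Approximating\\ Conditionally Optimal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Preliminaries}

We study the cost of computing lower confidence bounds on a mean from $n$ independent draws. After an affine change of scale the support is the mesh
\[
S^m=\Big\{0,\tfrac1{m-1},\tfrac2{m-1},\dots,1\Big\},\qquad m\ge2 .
\]
We also put $S^\infty=[0,1]$. Let $\mathcal F^m$ be the set of distributions on $S^m$, and let $\Omega^m$ be the set of samples of size $n$, each identified with its order statistics $x_{(1)}\le\dots\le x_{(n)}$. The level $\alpha\in(0,1)$ is fixed. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend on $\alpha$ alone.

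Among the bounds of confidence $1-\alpha$ that respect a given ordering $R$ of the samples there is a greatest one, the \emph{conditionally optimal} bound $B_R^*$. The construction is due to Buehler~\cite{buehler}, and was developed for means in~\cite{lmb,bissias}. Bissias~\cite[Theorem~7]{bissias} approximates $B_R^*$ in polynomial time, with error $\frac1{m-1}+\epsilon$, when $R$ ranks samples by a single order statistic. For general monotone orderings, Phan and Learned-Miller~\cite{phan} bound $B_R^*$ from below by a mixed-integer program, and leave arbitrarily close approximation by that method to future work. Li~\cite{li} gives a convergent branch-and-bound method for Buehler bounds. We know of no earlier lower bound on the cost of approximation for monotone orderings.

We extend the theorem of Bissias to every monotone ordering, remove the error term $\frac1{m-1}$, and prove that the resulting algorithm is optimal up to a constant in the exponent. Precisely, once $n$, $m$ and $1/\epsilon$ exceed a constant, the number of comparisons between samples that is necessary and sufficient for error $\epsilon$ is
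\begin{equation}\label{eq:N}
N^{\Theta(1)},\qquad N=\binom{a+b}{a},\quad a=\min\{n,\lceil1/\epsilon\rceil\},\quad b=\min\{m,\lceil1/\epsilon\rceil\}.
\end{equation}
This is Theorem~\ref{thm:main}. It assumes no relation among the three parameters, and most of the work goes into its lower bound. For a class of orderings that contains those in the theorem of Bissias, Theorem~\ref{thm:rank} reaches error $\epsilon$ in time polynomial in $n$, $\log m$ and $\log(1/\epsilon)$.

\begin{definition}
We write $\x\le\y$ if $x_{(i)}\le y_{(i)}$ for all $i$, and $\x<\y$ if also $\x\ne\y$. A set $U\subseteq\Omega^m$ is \emph{increasing} if $\x\in U$ and $\x\le\y$ imply $\y\in U$. The \emph{value} of a nonempty increasing (Borel) set $U\subseteq\Omega^m$ is
\[
\beta(U)=\inf\{E[F]:F\in\mathcal F^m,\ P_F[U]>\alpha\},
\]
where $E[F]$ is the mean of $F$.
\end{definition}

\begin{definition}
A \emph{total preorder} $R$ on $\Omega^m$ is a transitive relation $\lesssim_R$ under which any two samples are comparable. We call it \emph{monotone} if $\x\le\y$ implies $\x\lesssim_R\y$. In that case the upper set $\Omega(\x,R)=\{\y:\x\lesssim_R\y\}$ is increasing, and we put
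\[
B_R^*(\x)=\beta(\Omega(\x,R)).
\]
\end{definition}

This is the bound shown to be conditionally optimal in~\cite[Theorem~2]{bissias}, where it is written as a minimum over the closure of the feasible set. Our notion of monotonicity is called weak monotonicity there. For total orders it coincides with the strong notion.

\subsection{Examples of orders}

The \emph{lexicographic order} compares two samples at the first order statistic where they differ. It is a monotone total order. Ranking by the sample mean, or by any other nondecreasing statistic, gives a monotone total preorder.

\begin{definition}
Let $f_1,\dots,f_n:S^m\to\mathbb Q$ be nondecreasing. The associated \emph{rank preorders} order samples by $\min_if_i(x_{(i)})$ and by $\max_if_i(x_{(i)})$. They are said to be of \emph{min type} and \emph{max type}, respectively.
\end{definition}

The quantile preorder $R_i$ of~\cite{bissias}, which orders samples by $x_{(i)}$, is of both types: take $f_i(s)=s$ and let the other functions be constant.

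\subsection{The cost of approximation}

\begin{definition}
Consider randomized algorithms that receive $n,m,\epsilon$ and $\x\in\Omega^m$, and that learn about $R$ by asking how two samples of their choice compare. We denote by $Q(n,m,\epsilon)$ the least $q$ for which some such algorithm makes at most $q$ comparisons and, for every $\x$ and every monotone total preorder $R$, returns a number within $\epsilon$ of $B_R^*(\x)$ with probability at least $2/3$.
\end{definition}

We use the inequalities of Hoeffding, McDiarmid and Efron--Stein in their standard forms~\cite{blm}. We also use
\begin{equation}\label{eq:binom}
(1+v/u)^u\le\binom{u+v}{u}\le\big(e(1+v/u)\big)^u
\end{equation}
for positive integers $u,v$.

\section{Approximation Algorithms}

In this section we approximate $B_R^*$ for every monotone $R$. As in~\cite{phan}, we coarsen the support and estimate probabilities by simulation. The following lemma, an instance of the Margulis--Russo argument, converts an error in probability into an error in the mean.

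\begin{lemma}\label{lem:growth}
Let $U$ be increasing and suppose that $P_F[U]\ge\alpha$. For $s\in[0,1]$ let $F_s$ be the mixture that gives weight $1-s$ to $F$ and weight $s$ to the point $1$. Then
\[
P_{F_s}[U]\ge\alpha+\alpha(1-\alpha)s/2 .
\]
In particular, $\beta(U)$ is unchanged if $>\alpha$ is replaced by $\ge\alpha$ in its definition.
\end{lemma}

\begin{proof}
Let $f$ be the indicator of $U$, let $\Y$ consist of $n$ draws from $F_s$, and put $p(s)=Ef(\Y)$. Form $\Y^i$ by replacing the $i$th draw with $1$, and $\tilde\Y^i$ by replacing it with an independent copy. Differentiating the product measure and using $f(\Y^i)\ge\max\{f(\Y),f(\tilde\Y^i)\}$ gives
\[
(1-s)p'(s)=\sum_iE[f(\Y^i)-f(\Y)]\ge\sum_iP[f(\Y)=0,\ f(\tilde\Y^i)=1].
\]
The last sum equals $\frac12\sum_iE(f(\Y)-f(\tilde\Y^i))^2$, which is at least $p(1-p)$ by the Efron--Stein inequality. Thus $p'\ge p(1-p)$, and
\[
p(s)\ge\frac{\alpha e^s}{1-\alpha+\alpha e^s}\ge\frac{\alpha(1+s)}{1+\alpha s}\ge\alpha+\frac{\alpha(1-\alpha)s}2 .
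\]
The last assertion follows from $E[F_s]\le E[F]+s$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$ and $D=\lceil1/\epsilon\rceil$, and let $a,b,N$ be as in~\eqref{eq:N}. There is an algorithm that, for every monotone total preorder $R$ and every $\x\in\Omega^m$, returns a number in $[B_R^*(\x)-\epsilon,\,B_R^*(\x)]$ with probability at least $1-\delta$. It makes $O(N^{11}\log(2/\delta))$ comparisons and runs in time
\[
K\cdot\mathrm{poly}(n,\log m,D,\log(2/\delta)),\qquad K=\binom{3D+3b}{3D}\le64^D .
\]
\end{theorem}

\begin{proof}
Let $U=\Omega(\x,R)$, $r=3D$ and $g=\alpha(1-\alpha)/(4r)$. Put
\[
S'=\Big\{\tfrac1{m-1}\big\lfloor j(m-1)/r\big\rfloor:0\le j\le r\Big\}.
\]
Then $|S'|\le3b+1$, and rounding a point of $S^m$ up to $S'$ moves it by at most $1/r$. A \emph{candidate} is a distribution on $S'$ whose masses are multiples of $1/r$. There are at most $K$ candidates. The algorithm is as follows.
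\begin{enumerate}
\item For each candidate $H$, estimate $P_H[U]$ by comparing $O(g^{-2}\log(2K/\delta))$ simulated samples with $\x$. Store the answers, so that no comparison is repeated.
\item Accept $H$ if its estimate is at least $\alpha+g$.
\item Return the least mean of an accepted candidate, minus $1/D$.
\end{enumerate}
The point mass at $1$ is always accepted. By Hoeffding's inequality, with probability at least $1-\delta$ all estimates have error less than $g$. Assume that they do. Every accepted $H$ then has $P_H[U]>\alpha$, so the output is at least $\beta(U)-\epsilon$.

Conversely, let $P_F[U]>\alpha$. Lemma~\ref{lem:growth} gives $P_{F_{1/r}}[U]\ge\alpha+2g$. Round the atoms of $F_{1/r}$ up to $S'$, and then round its survival function up to multiples of $1/r$. Both operations increase the distribution stochastically, so the result is an accepted candidate. Its mean is at most $E[F]+3/r$. Hence the output is at most $\beta(U)$.

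It remains to count comparisons. Inequality~\eqref{eq:binom}, with the smaller argument as $u$, gives $\binom{3a+3b}{3a}\le N^8$. If $n<D$, then $a=n$ and there are at most $\binom{n+3b}{n}\le N^8$ samples on $S'$. If $n\ge D$, then $a=D\le N$ and $K\le N^8$, so that $KD^2\log(2K/\delta)=O(N^{11}\log(2/\delta))$.
\end{proof}

The running time is polynomial for each fixed $\epsilon$. For each fixed $m$ it is also polynomial in $1/\epsilon$. With $S'=S^{r+1}$ the same proof applies to $m=\infty$, without the dependence on $\log m$.

\subsection{Calculating bounds for rank preorders}

Rank preorders allow much higher precision, because the joint distribution function of uniform order statistics is log-concave. This follows from Pr\'ekopa's theorem that a log-concave density has a log-concave distribution function~\cite{prekopa}. Levin and Learned-Miller~\cite{levin} prove a more general multinomial statement, also with confidence bounds in mind. Bounds of the form~\eqref{eq:max} go back to work on nonnegative means~\cite{bmw,gaffke}, and we make no claim of novelty for their validity.

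\begin{theorem}\label{thm:rank}
Let $\alpha$ be rational, and let $R$ be a rank preorder whose functions $f_i$ can be evaluated in polynomial time. Then $B_R^*(\x)$ can be calculated to within $\epsilon$, deterministically, in time polynomial in $n$, $\log m$ and $\log(1/\epsilon)$. Moreover $B_{R_i}^*(\x)=x_{(i)}p_i$, where $p_i$ solves $P[\mathrm{Bin}(n,p_i)\ge n-i+1]=\alpha$.
\end{theorem}

\begin{proof}
Let $t$ be the value of the ordering statistic at $\x$, and let $Z_{(1)}\le\dots\le Z_{(n)}$ be uniform order statistics. The thresholds $v_i$ below are found by binary search.

Suppose that $R$ is of max type. Let $I=\{i:f_i(1)\ge t\}$, and for $i\in I$ let $v_i$ be the least $s\in S^m$ with $f_i(s)\ge t$. The upper set is $U=\{\y:y_{(i)}\ge v_i\text{ for some }i\in I\}$. We claim that
\begin{equation}\label{eq:max}
\beta(U)=\min_{i\in I}v_ip_i .
\end{equation}
Distributions on $\{0,v_i\}$ show that the left side is at most the right. Now let $0\le\mu<\min_iv_ip_i$. The function
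\[
F\mapsto1-P_F[U]=P\big[Z_{(i)}\le P_F[Y<v_i]\text{ for all }i\in I\big]
\]
is log-concave. Its minimum over the polytope $\{F:E[F]=\mu\}$ is therefore attained at a vertex, which is supported on points $s\le\mu\le s'$. Note that $s<v_i$ for all $i\in I$. If no $v_i$ is at most $s'$, the vertex has $P_F[U]=0$. Otherwise let $i$ be the largest index with $v_i\le s'$. Then $U$ occurs exactly when at least $n-i+1$ draws equal $s'$. The mass at $s'$ is at most $\mu/v_i<p_i$, so $P_F[U]<\alpha$. This proves~\eqref{eq:max}, and the $p_i$ are found by bisection.

Suppose that $R$ is of min type. Let $v_0=0$, and let $v_i$ be the least $s\in S^m$ with $f_j(s)\ge t$ for all $j\le i$. The upper set is $U=\{\y:\y\ge\vv\}$. Put $V(q)=P[Z_{(n+1-i)}\le q_i\text{ for all }i]$. We claim that
\[
\beta(U)=\min\Big\{\sum_i(v_i-v_{i-1})q_i:\ q\in[0,1]^n,\ V(q)\ge\alpha\Big\}.
\]
Given $F$, the choice $q_i=P_F[Y\ge v_i]$ has $V(q)=P_F[U]$ and objective at most $E[F]$. Given $q$, replacing $q_i$ by $\min_{j\le i}q_j$ preserves $V$ and does not raise the objective. Then, with $q_0=1$ and $q_{n+1}=0$, place mass $q_i-q_{i+1}$ at $v_i$ for $0\le i\le n$. This distribution has the objective as its mean and has $P_F[U]\ge V(q)$. The claim follows from Lemma~\ref{lem:growth}.

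The feasible set is convex, and it contains the cube $[1-(1-\alpha)/n,1]^n$. For rational $q$, the value $V(q)$ is computed exactly in polynomial time by dynamic programming over the numbers of uniform variables below successive thresholds. Finally, given a membership test for a convex body and known inscribed and circumscribed balls, the ellipsoid method minimizes a linear function over it to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$~\cite[Section~4.3]{gls}.
\end{proof}

\section{Hidden Families}

In this section we build increasing sets whose value can be lowered by adding samples that an algorithm is unlikely to examine. The passage from such sets to a lower bound is the usual distributional method~\cite{yao}.

\begin{definition}
An \emph{$(M,\gamma,\eta)$-hidden family} consists of a nonempty increasing set $U\subseteq\Omega^M$ and a random increasing set $U'$, with $U\subseteq U'\subseteq\Omega^M$, such that
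\begin{itemize}
\item $\beta(U')\le\beta(U)-\gamma$ always, and
\item $P[\y\in U']\le\eta$ for every $\y\in\Omega^M\setminus U$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:hidden}
If an $(M,\gamma,\eta)$-hidden family exists, $m\ge M$, and $\epsilon<\gamma/4$, then
\[
2Q(n,m,\epsilon)+\min\{n,M\}\ge\frac1{3\eta}.
\]
This holds even for algorithms that need only succeed on monotone total orders.
\end{lemma}

\begin{proof}
Let $\lambda=\frac{M-1}{m-1}\lfloor\frac{m-1}{M-1}\rfloor\in[\frac12,1]$, so that $\lambda S^M\subseteq S^m$. For $s\in S^m$ let $\psi(s)$ be the largest $t\in S^M$ with $\lambda t\le s$. Applying $\psi$ to each component, put $V=\psi^{-1}(U)$ and $V'=\psi^{-1}(U')$. Since $s\ge\lambda\psi(s)$, with equality on $\lambda S^M$, we have $\beta(V)=\lambda\beta(U)$ and $\beta(V')=\lambda\beta(U')$. These values differ by more than $2\epsilon$.

Let $\x_0$ be a minimal element of $U$, and let $\x=\lambda\x_0$. If $\y<\x$, then $\psi(\y)<\x_0$. By considering the first order statistic where they differ, we see that $\psi(\y)$ is at most some sample obtained by lowering one component of $\x_0$ by one mesh step. There are at most $\min\{n,M\}$ such samples, and none is in $U$. Hence $\x$ is minimal in $V$, and it is minimal in $V'$ except with probability at most $\min\{n,M\}\eta$.

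For an increasing set $W$ in which $\x$ is minimal, let $T(W)$ be the total order that lists first the complement of $W$, then $\x$, and then $W\setminus\{\x\}$, with each block in lexicographic order. This order is monotone, and $\Omega(\x,T(W))=W$.

Run an algorithm with at most $q$ comparisons on $\x$ and $T(V)$, using coins independent of $U'$. With probability at least $1-(2q+\min\{n,M\})\eta$, the sample $\x$ is minimal in $V'$ and no compared sample lies in $V'\setminus V$. On that event the same coins give the same output on $T(V')$, so one of the two runs fails. The event therefore has probability at most $2/3$.
\end{proof}

\subsection{A calibrated statistic}

We need sets for which many different distributions nearly attain the value. The starting point is a statistic whose upper $\alpha$-quantile depends, near the uniform distribution, on little other than the mean.

Fix an integer $k\ge2$. Write $\bar s=\lfloor ks\rfloor/k$, and let $\bar F$ be the law of $\bar Y$ when $Y$ has law $F$. We identify a law with its distribution function. Let $G$ be uniform on $\{0,\frac1k,\dots,\frac{k-1}k\}$, with mean $\mu$ and variance $\sigma^2$. Let $z$ be the upper $\alpha$-quantile of the standard normal law. Define
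\begin{equation}\label{eq:A}
\phi(s)=s-\frac{z(s-\mu)^2}{2\sigma\sqrt n},\qquad
A(\y)=\sum_{i=1}^n\phi(\bar y_i)-n\mu-\frac{z\sigma\sqrt n}2 .
\end{equation}
For $\delta>0$ define the increasing set
\[
\Gamma=\big\{\y:\ \tfrac1n\#\{i:\bar y_i\le s\}\le G(s)+\delta\text{ for all }s\big\}.
\]
Since $\sigma\ge1/4$, for $n$ above a constant we have $\phi'\ge1/2$ on $[0,1]$. Each strict increase of one $\bar y_i$ then raises $A$ by at least $1/(2k)$. The sample $(1,\dots,1)$ lies in $\Gamma$, and it has $A\ge n/4$ for $n$ above a constant.

\begin{lemma}\label{lem:calib}
There are constants $C_1,\delta_0>0$ with the following property. Suppose that $n^{-1/3}\le\delta\le\delta_0$ and $k\ge1/\delta_0$, and put
\[
\Delta=C_1\big(\delta+1/k+\sqrt n\,\delta^2\big).
\]
Let $F\in\mathcal F^\infty$ and $u=n(E[\bar F]-\mu)$.
\begin{enumerate}
\item[(i)] If $u\le n\delta$, then $P_F[\Gamma\cap\{A\ge u+\Delta\}]\le\alpha-1/n$.
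\item[(ii)] If $\sup_s|\bar F(s)-G(s)|\le\delta/2$, then $P_F[\Gamma\cap\{A\ge u-\Delta\}]\ge\alpha+1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taking $\delta_0$ small forces $n$ to be large. For (i), suppose first that $\bar F(s)>G(s)+2\delta$ for some $s$. Hoeffding's inequality gives $P_F[\Gamma]\le e^{-2n\delta^2}\le\alpha-1/n$. Otherwise
\[
\int_0^1|\bar F-G|=2\int_0^1(\bar F-G)_++E[\bar F]-\mu\le5\delta,
\]
and Lemma~\ref{lem:normal} of the appendix applies to $\bar F$.

For (ii), Lemma~\ref{lem:normal} gives $P_F[A\ge u-\Delta]\ge\alpha+2/n$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, the empirical distribution function of the $\bar Y_i$ is uniformly within $\delta/2$ of $\bar F$, except with probability at most $2e^{-n\delta^2/2}\le1/n$. When it is, the sample lies in $\Gamma$.
\end{proof}

In the next two propositions, $L_0$ is a sufficiently large integer depending only on $\alpha$.

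\subsection{Hiding masses}

When the sample is large compared with the mesh, we hide the masses of a distribution.

\begin{proposition}\label{prop:masses}
For integers $k,L\ge L_0$ and $n\ge kL$, there is a $\big(k+1,\ \frac1{kL},\ L^{-k/100}\big)$-hidden family.
\end{proposition}

\begin{proof}
Put $\rho=L^{-1/4}$, $\delta=2\rho/k+n^{-1/3}$ and $\Lambda=n/(kL)\ge1$. Lemma~\ref{lem:calib} applies, and $\Lambda\le n\delta$. Moreover $\sqrt n\,\delta^2\le8\sqrt\Lambda+2$, so $\Delta=O(\Lambda)$. Let
\[
U=\{\y\in\Omega^{k+1}\cap\Gamma:A(\y)\ge\Lambda+\Delta\}.
\]
This set is increasing and contains $(1,\dots,1)$. Lemma~\ref{lem:calib}(i) gives $\beta(U)\ge\mu+\Lambda/n=\mu+1/(kL)$.

Let $d=\lfloor k/3\rfloor\ge k/4$, and let $\theta$ be uniform on $[-\rho,\rho]^d$. Obtain $F_\theta$ from $G$ by giving the points $\frac{3j}k,\frac{3j+1}k,\frac{3j+2}k$ the masses
\[
\frac{1+\theta_j}k,\qquad\frac{1-2\theta_j}k,\qquad\frac{1+\theta_j}k\qquad(0\le j<d).
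\]
Then $E[F_\theta]=\mu$ and $\sup|F_\theta-G|\le\rho/k\le\delta/2$. Write $p_\theta$ for the vector of masses of $F_\theta$, and $\hat\w$ for the vector of relative frequencies in a sample $\w$. Put
\[
W_\theta=\{\w\in\Omega^{k+1}\cap\Gamma:\ A(\w)\ge-\Delta,\ \|\hat\w-p_\theta\|_1\le2L^{-1/3}\}.
\]
Under $F_\theta$ the expectation of $\|\hat\w-p_\theta\|_1$ is at most $\sqrt{k/n}\le L^{-1/3}$. By McDiarmid's inequality, the norm exceeds its expectation by $n^{-1/3}\le L^{-1/3}$ with probability at most $\exp(-n^{1/3}/2)<1/n$. Lemma~\ref{lem:calib}(ii) now gives $P_{F_\theta}[W_\theta]>\alpha$. Therefore
\[
U'=U\cup\{\y:\y\ge\w\text{ for some }\w\in W_\theta\}
\]
has $\beta(U')\le\mu$.

Fix $\y\notin U$, and suppose that $\y\ge\w\in W_\theta$. Then $\y\in\Gamma$, so $A(\y)-A(\w)<\Lambda+2\Delta$. The two samples thus differ in at most $2k(\Lambda+2\Delta)=O(n/L)$ order statistics, and $\|\hat\y-p_\theta\|_1\le3L^{-1/3}$. The coordinates at the points $3j/k$ then confine $\theta$ to an $\ell_1$ ball of radius $r=3kL^{-1/3}$ whose center depends only on $\y$. This ball has volume $(2r)^d/d!$, so
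\[
P[\y\in U']\le\Big(\frac{er}{d\rho}\Big)^d\le\big(12eL^{-1/12}\big)^d\le L^{-d/24}\le L^{-k/100}.\qedhere
\]
\end{proof}

\subsection{Hiding locations}

When the mesh is large compared with the sample, we hide the locations of the atoms. The gap $\gamma$ may now be arbitrarily small for fixed $n$, which is beyond the reach of a normal approximation. We therefore give $U$ an exact symmetry with $n$ parameters. Applying it to one nearly optimal distribution, which we never identify, produces many others.

\begin{proposition}\label{prop:locations}
For integers $n,L\ge L_0$, there is an $\big(nL+1,\ \frac1{nL},\ L^{-n/200}\big)$-hidden family.
\end{proposition}

\begin{proof}
Put
\[
k=2n,\quad\delta=n^{-1/3},\quad\kappa=\frac1{80n},\quad\tau=10^{-10},\quad\rho=L^{-1/2},\quad\zeta=\frac{32\rho^2}{\tau^2}.
\]
Lemma~\ref{lem:calib} applies with $\Delta=O(n^{-1/6})$. We take $L_0$ large enough that $\Delta\le\tau/4$ and $\rho+\zeta\le\tau/2$. We work on $[0,1]$ and restrict to the mesh in Step~4.

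\medskip\noindent\emph{Step 1: the set $U$.}
An \emph{extended point} $(l,\xi)$ has a \emph{cell} $l\in\{0,\dots,k\}$ and an \emph{offset} $\xi\in[-1,2]$. Extended points are ordered first by cell and then by offset. We identify $s\in[0,1]$ with the extended point for which $ks=l+\xi^2$ and $0\le\xi<1$. This identification preserves order. Both $A$ and $\Gamma$ depend only on cells, so they are defined for samples of extended points.

For $1\le j\le n$, \emph{pair} $j$ consists of the cells $2j-2$ and $2j-1$. It is \emph{active} in a sample $\w$ if each of its cells contains exactly one point of $\w$. Let $X(\w)\le n/2$ be the number of active pairs, and let $\Xi(\w)$ be the sum of the offsets of the points in active pairs. Define
\[
\omega(\w)=\Big(\frac{X(\w)}n-\frac1{24}\Big)_+,\qquad\Psi(\w)=A(\w)+\kappa\,\omega(\w)\,\Xi(\w).
\]
Note that $\omega\le1/2$ and $|\Xi|\le2n$.

Moving one point to a higher cell affects at most two pairs, each of which contributes a number in $[-2,4]$ to $\Xi$. So $\Xi$ changes by at most $12$, $\omega$ by at most $2/n$, and $\omega\Xi$ by at most $10$. Meanwhile $A$ rises by at least $1/(2k)=20\kappa$. Thus $\Psi$ rises by at least $10\kappa$.

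Now let $\y\ge\w$. Let $r$ be the number of indices $i$ for which $y_{(i)}$ and $w_{(i)}$ lie in different cells. Let $I$ be the set of the remaining indices for which $w_{(i)}$ is in an active pair of $\w$, and let $d_i\ge0$ be the difference of the two offsets for $i\in I$. Making the moves within cells first and the other $r$ moves afterwards, we get
\begin{equation}\label{eq:key}
\Psi(\y)-\Psi(\w)\ge\kappa\,\omega(\w)\sum_{i\in I}d_i+10\kappa r\ge\kappa\,\omega(\w)\Big(\sum_{i\in I}d_i+r\Big).
\end{equation}
In particular $\Psi$ is nondecreasing, and
\[
U=\{\y\in\Omega^\infty\cap\Gamma:\Psi(\y)\ge2\tau\}
\]
is increasing. It contains $(1,\dots,1)$. Write $\beta=\beta(U)$.

\medskip\noindent\emph{Step 2: $\beta\le\mu+\tau/k$.}
Consider the distribution whose cell is uniform on $\{0,\dots,k-1\}$ and whose offset is always $\sqrt\tau$. Its mean is $\mu+\tau/k$, and under it
\[
E[X]=\frac{n-1}4\Big(1-\frac1n\Big)^{n-2}\ge\frac{n-1}{4e}\ge\frac n{12}.
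\]
By McDiarmid's inequality, $X\ge n/16$ except with probability less than $1/n$. When $X\ge n/16$ we have
\[
\kappa\,\omega\,\Xi\ge\frac1{80n}\cdot\frac1{48}\cdot\frac{n\sqrt\tau}8=\frac{\sqrt\tau}{30720}\ge3\tau .
\]
Lemma~\ref{lem:calib}(ii), with $u=0$, now shows that $U$ has probability greater than $\alpha$.

\medskip\noindent\emph{Step 3: a nearly optimal distribution.}
Choose $F$ with $P_F[U]>\alpha$ and $E[F]\le\beta+\rho^2/k$. We may assume that $F$ is supported on at most three points in each cell. To see this, fix everything except the conditional law $\nu$ of the offset in one cell. The statistic $\Psi$ depends on offsets in that cell only when the cell holds exactly one point. Hence $(P_F[U],E[F])=\int f\,d\nu$ for a bounded Borel map $f:[0,1)\to\mathbb R^2$ that does not depend on $\nu$. The integral lies in the convex hull of the range of $f$. By Carath\'eodory's theorem, a law on at most three points has the same integral. We make this replacement in each cell in turn.

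Let $\xi$ be the offset of a draw from $F$. We claim that
\begin{equation}\label{eq:interior}
P[\tau\le\xi\le1/2]\ge\tau/4 .
\end{equation}
By Step~2, $E[F]\le\mu+\tau/n$. Therefore
\[
u=n(E[\bar F]-\mu)\le\tau-E[\xi^2]/2\le n\delta .
\]
On $\Omega^\infty$, the term $\kappa\omega\Xi$ is at most $1/160$ times the average offset in the sample. By Hoeffding's inequality it is at most $E[\xi]/160+\tau/4$, except with probability less than $1/n$. Since $P_F[U]>\alpha$,
\[
P_F\big[\Gamma\cap\{A\ge7\tau/4-E[\xi]/160\}\big]>\alpha-1/n .
\]
Lemma~\ref{lem:calib}(i) forces $7\tau/4-E[\xi]/160<u+\Delta\le5\tau/4-E[\xi^2]/2$. That is,
\[
E[\xi/160-\xi^2/2]>\tau/2 .
\]
The integrand is at most $\tau/160$ for $\xi<\tau$, negative for $\xi>1/2$, and always at most $1$. This proves~\eqref{eq:interior}.

\medskip\noindent\emph{Step 4: the gap.}
Let $\theta\in[-\rho,\rho]^n$ and $t\in\{0,\zeta\}$. Let $h_{\theta,t}$ be the map from $[0,1]$ to extended points that adds $\theta_j-t$ to offsets in cell $2j-2$, adds $-\theta_j-t$ to offsets in cell $2j-1$, and fixes the point $1$. It preserves cells, and the terms $\pm\theta_j$ cancel in every active pair. Thus, for $\vv\in\Omega^\infty$,
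\begin{equation}\label{eq:symmetry}
\Psi(h_{\theta,t}(\vv))=\Psi(\vv)-2\kappa\,\omega(\vv)X(\vv)\,t .
\end{equation}
Put $g(\xi)=\min\{(\xi_+)^2,1\}$ and $\pi(l,\xi)=(l+g(\xi))/k$. The map $\pi$ sends each point in the range of $h_{\theta,t}$ to a point of $[0,1]$ that is at least as large. Let $F_{\theta,t}$ be the image of $F$ under $\pi\circ h_{\theta,t}$.

By~\eqref{eq:symmetry} and monotonicity, $P_{F_{-\theta,0}}[U]\ge P_F[U]>\alpha$, so $E[F_{-\theta,0}]\ge\beta$. The function $g(\xi)-\xi^2$ is concave, being the minimum of $-\min\{\xi,0\}^2$ and $1-\xi^2$. Hence $g(\xi+s)+g(\xi-s)\le2g(\xi)+2s^2$, and
\[
E[F_{\theta,0}]\le2E[F]+2\rho^2/k-E[F_{-\theta,0}]\le\beta+4\rho^2/k .
\]
If $\tau\le\xi\le1/2$, then $\xi\pm\theta_j$ and $\xi\pm\theta_j-\zeta$ lie in $[\tau/2,1)$, where $g'\ge\tau$. Since $g$ is nondecreasing everywhere, \eqref{eq:interior} gives
\begin{equation}\label{eq:gap}
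E[F_{\theta,\zeta}]\le E[F_{\theta,0}]-\frac{\zeta\tau^2}{4k}\le\beta-\frac{4\rho^2}k=\beta-\frac2{nL}.
\end{equation}

Let $W_\theta$ be the finite set of samples $h_{\theta,\zeta}(\vv)$, where $\vv\in U$ has all its components among the atoms of $F$. Put
\[
U'=U\cup\{\y\in\Omega^\infty:\y\ge\w\text{ for some }\w\in W_\theta\}.
\]
Then $P_{F_{\theta,\zeta}}[U']\ge P_F[U]>\alpha$. Let $M=nL+1$. Rounding $F_{\theta,\zeta}$ up to $S^M$ adds at most $1/(nL)$ to its mean. So~\eqref{eq:gap} yields, for the values on the mesh $S^M$,
\[
\beta(U'\cap\Omega^M)\le\beta-\frac1{nL}\le\beta(U\cap\Omega^M)-\frac1{nL}.
\]

\medskip\noindent\emph{Step 5: hiding.}
Let $\theta$ be uniform on $[-\rho,\rho]^n$, and fix $\y\in\Omega^M\setminus U$. Suppose that $\y\ge\w=h_{\theta,\zeta}(\vv)\in W_\theta$. The samples $\vv$ and $\w$ have the same cells, so they share the values $X$ and $\omega$, and $\y\in\Gamma$. By~\eqref{eq:symmetry},
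\[
\Psi(\w)\le\Psi(\y)<2\tau\le\Psi(\vv)=\Psi(\w)+2\kappa\omega X\zeta .
\]
It follows that $\omega>0$, so $X>n/24$. Inequality~\eqref{eq:key} then gives $\sum_{i\in I}d_i+r<2X\zeta$.

Consider the $X$ points of $\w$ that lie in the first cell of an active pair. Each one that changes cell in passing to $\y$, or has $d_i>4\zeta$, contributes at least $4\zeta$ to the last sum. So at most $X/2$ of them do. Consequently the following event $E_j$ occurs for at least $s=\lceil n/48\rceil$ values of $j$: for some atom $(2j-2,\xi)$ of $F$, the sample $\y$ has a point in cell $2j-2$ with offset in $[\xi+\theta_j-\zeta,\ \xi+\theta_j+3\zeta]$.

The event $E_j$ depends only on $\theta_j$, so these events are independent. If $\y$ has $n_j$ points in cell $2j-2$, then $E_j$ confines $\theta_j$ to at most $3n_j$ intervals of length $4\zeta$. Hence $\sum_jP[E_j]\le6n\zeta/\rho$. A union bound over sets of $s$ indices gives
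\[
P[\y\in U']\le\frac{(6n\zeta/\rho)^s}{s!}\le\Big(\frac{288e\zeta}\rho\Big)^s\le L^{-s/4}\le L^{-n/200},
\]
because $\zeta/\rho=32\tau^{-2}L^{-1/2}$ and $L\ge L_0$. The sets $U\cap\Omega^M$ and $U'\cap\Omega^M$ form the required family.
\end{proof}

\section{Optimality of the Algorithm}

In this section we show that the two hidden families together match Theorem~\ref{thm:upper}, whatever the relative sizes of $n$, $m$ and $1/\epsilon$.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there are constants $c>0$ and $K_0$ such that, whenever $\min\{n,m,1/\epsilon\}\ge K_0$,
\[
\binom{a+b}{a}^{c}\le Q(n,m,\epsilon)\le\binom{a+b}{a}^{12},
\]
where $a=\min\{n,\lceil1/\epsilon\rceil\}$ and $b=\min\{m,\lceil1/\epsilon\rceil\}$. The lower bound holds even for algorithms that need only succeed on monotone total orders.
\end{theorem}

\begin{proof}
We may assume that $L_0\ge100$, and we take $K_0$ large in terms of $L_0$ and $\alpha$. The upper bound is Theorem~\ref{thm:upper} with $\delta=1/3$. For the lower bound put $D=\lceil1/\epsilon\rceil$, and note that $10/D>4\epsilon$.

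Suppose first that $b\ge10L_0a$. Then $a<D$, so $a=n$. Let $L=\lfloor b/(10n)\rfloor\ge L_0$. We have $nL+1\le m$ and $1/(nL)\ge10/D$. Proposition~\ref{prop:locations} and Lemma~\ref{lem:hidden} give
\[
Q\ge\tfrac12\big(\tfrac13L^{n/200}-n\big)\ge L^{n/400}.
\]
Since $b\le20nL$, inequality~\eqref{eq:binom} gives $N\le(e(1+20L))^n\le L^{2n}$. Thus $Q\ge N^{1/800}$.

Suppose next that $b<10L_0a$. Let $k=\lfloor b/(100L_0^2)\rfloor$ and $L=\lfloor a/(10k)\rfloor$. Both are at least $L_0$. We have $kL\le n$, $k+1\le m$ and $1/(kL)\ge10/D$. Proposition~\ref{prop:masses} and Lemma~\ref{lem:hidden} give
\[
Q\ge\tfrac12\big(\tfrac13L^{k/100}-k-1\big)\ge L^{k/200}.
\]
Since $a\le20kL\le bL$ and $b\le200L_0^2k$, inequality~\eqref{eq:binom} gives $N\le(e(1+L))^b\le L^{400L_0^2k}$. Thus $Q\ge N^c$ with $c=1/(80000L_0^2)$.
\end{proof}

\begin{corollary}
Suppose that $\min\{n,m,1/\epsilon\}\ge K_0$.
\begin{enumerate}
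\item If $n,m\ge1/\epsilon$, then $Q=2^{\Theta(1/\epsilon)}$. In particular, for $n\ge m$, error $\frac1{m-1}$ takes $2^{\Theta(m)}$ comparisons.
\item If $m\le a$, then $Q=(2a/m)^{\Theta(m)}$.
\item If $n\le b$, then $Q=(2b/n)^{\Theta(n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with~\eqref{eq:binom}, taking $u=\min\{a,b\}$.
\end{proof}

Thus the accuracy that~\cite{bissias} reaches in polynomial time for quantile preorders needs exponentially many comparisons for general monotone orders. The constants in our lower bound are very poor, and we have not tried to improve them. Some threshold $K_0$ is necessary: for $m=2$ the samples form a chain, and binary search finds the upper set with $O(\log n)$ comparisons. The lower bound concerns algorithms that treat the order as a black box. It does not exclude faster methods for particular orders, as Theorem~\ref{thm:rank} illustrates.

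\appendix

\section{A Supporting Normal Approximation}

In this section we locate the upper $\alpha$-quantile of the sum in~\eqref{eq:A}. The Berry--Esseen theorem would leave an error of constant order, which is too large for Proposition~\ref{prop:locations}. We repeat its classical Fourier proof, using the fact that the summands are nearly uniform. The notation $G,\mu,\sigma,z,\phi$ is that of~\eqref{eq:A}.

\begin{lemma}\label{lem:normal}
There are constants $C_1,\delta_0>0$ with the following property. Suppose that $n^{-1/3}\le\delta\le\delta_0$ and $k\ge1/\delta_0$. Let $Y_1,\dots,Y_n$ be independent draws from $H\in\mathcal F^\infty$, where $\int_0^1|H-G|\le5\delta$. Put $t=nE[H]+z\sigma\sqrt n/2$ and $\Delta=C_1(\delta+1/k+\sqrt n\,\delta^2)$. Then
\[
P\Big[\sum_i\phi(Y_i)\ge t+\Delta\Big]\le\alpha-\frac2n,\qquad
P\Big[\sum_i\phi(Y_i)\ge t-\Delta\Big]\ge\alpha+\frac2n .
\]
\end{lemma}

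\begin{proof}
Let $Y$ have law $H$. Put $Z=\phi(Y)$, $s^2=\operatorname{Var}Z$ and $q=E(Y-\mu)^2$. The expectations of a $1$-Lipschitz function under $H$ and $G$ differ by at most $5\delta$, and $G$ is symmetric about $\mu$. Hence
\[
E[Y]-\mu=O(\delta),\qquad q=\sigma^2+O(\delta),\qquad\operatorname{Cov}\big(Y,(Y-\mu)^2\big)=O(\delta).
\]
The coefficient $z/(2\sigma\sqrt n)$ in $\phi$ is $O(\delta)$, so $s^2=q+O(\delta^2)$. Expanding the square root at $\sigma^2$ gives $s=\sigma/2+q/(2\sigma)+O(\delta^2)$. Since $nE[Z]=nE[H]-z\sqrt n\,q/(2\sigma)$, the terms in $q$ cancel, and
\begin{equation}\label{eq:center}
nE[Z]+zs\sqrt n=t+O(\sqrt n\,\delta^2).
\end{equation}

Put $\delta'=\delta+1/k$. The quantile coupling gives a uniform variable $V$ on $[0,1]$ with $E|Z-V|=O(\delta')$. For $\delta_0$ small we have $|Z|\le2$ and $1/4\le s\le1$. It follows that the third central moment of $Z$ is $O(\delta')$, and that the characteristic function $\chi$ of $Z-E[Z]$ satisfies
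\begin{equation}\label{eq:cramer}
|\chi(v)|\le\Big|\frac{\sin(v/2)}{v/2}\Big|+O(\delta'|v|).
\end{equation}
Let $\varepsilon_n$ be the supremum distance between the distribution function of $\sum_i\phi(Y_i)$ and that of the normal law with the same mean and variance. Esseen's smoothing inequality~\cite[Section~XVI.3]{feller} states that, for every $J>0$,
\[
\varepsilon_n\le\frac1\pi\int_{-J}^{J}\frac{|\chi(v)^n-e^{-ns^2v^2/2}|}{|v|}\,dv+\frac{24}{\pi Js\sqrt{2\pi n}} .
\]

There is a constant $v_0>0$ such that, for $|v|\le v_0$,
\[
\log\chi(v)=-s^2v^2/2+O(\delta'|v|^3+v^4),
\]
with a remainder of modulus at most $s^2v^2/4$. On this range the integrand is $O\big(n(\delta'v^2+|v|^3)e^{-ns^2v^2/4}\big)$, and its integral is $O(\delta'/\sqrt n+1/n)$.

By~\eqref{eq:cramer} there are constants $c_0>0$ and $r<1$ such that $|\chi(v)|\le r$ and $e^{-s^2v^2/2}\le r$ for $v_0\le|v|\le c_0/\delta'$. Take $J=c_0/\delta'$. Since $\delta'\ge n^{-1/3}$, this range contributes $O(r^n\log n)$. The last term of the smoothing inequality is $O(\delta'/\sqrt n)$. Altogether
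\[
\varepsilon_n+2/n\le C_2\,\delta'/\sqrt n
\]
for a constant $C_2$ that remains valid when $\delta_0$ is decreased.

The normal tail at $nE[Z]+zs\sqrt n$ equals $\alpha$. Let $c_1$ be the minimum of the standard normal density on $[z-1,z+1]$, and put $C_3=C_2/c_1$. Decrease $\delta_0$ so that $C_3\delta'\le s\sqrt n$. Moving the threshold by $C_3\delta'$ in either direction then changes the normal tail by at least $c_1C_3\delta'/\sqrt n\ge\varepsilon_n+2/n$. By~\eqref{eq:center}, both assertions hold for $C_1$ large enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bissias} G.~Bissias. Algorithms for approximating conditionally optimal bounds. arXiv:2507.15529, 2025.

\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{bmw} M.~Breth, J.~S.~Maritz and E.~J.~Williams. On distribution-free lower confidence limits for the mean of a nonnegative random variable. \emph{Biometrika} 65, 1978.

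\bibitem{buehler} R.~J.~Buehler. Confidence intervals for the product of two binomial parameters. \emph{J. Amer. Statist. Assoc.} 52, 1957.

\bibitem{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{gaffke} N.~Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14, 2005.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{lmb} E.~Learned-Miller and G.~Bissias. On the admissibility of bounds on the mean of discrete, scalar probability distributions from an i.i.d.\ sample. arXiv:2502.17223, 2025, revised 2026.

\bibitem{levin} B.~Levin and E.~Learned-Miller. Log-concavity of multinomial likelihood functions under interval censoring constraints on frequencies or their partial sums. arXiv:2311.02763, 2023.

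\bibitem{li} Z.~Li. Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711, 2026.

\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

\bibitem{phan} M.~Phan and E.~Learned-Miller. Towards automated confidence bound provers and searchers. arXiv:2607.10379, 2026.

\bibitem{prekopa} A.~Pr\'ekopa. Logarithmic concave measures with application to stochastic programming. \emph{Acta Sci. Math. (Szeged)} 32, 1971.

\bibitem{yao} A.~C.-C.~Yao. Probabilistic computations: toward a unified measure of complexity. \emph{Proc. 18th IEEE Symposium on Foundations of Computer Science}, 1977.

\end{thebibliography}

\end{document}
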